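# Recycling function evaluations: Near-optimal designs for any list of interaction indices of bounded order

Claude

*Autonomous unpublished manuscript*

## Abstract

Interaction screening requires many sensitivity indices from one budget of function evaluations. By reusing evaluations, the pick-and-freeze method gives all total interaction indices at a cost linear in the number $d$ of variables. We determine how far such savings can go. The inputs are independent and continuous, and the cost is taken in the worst case over functions with variance at most 1 and fourth central moment at most 4. To any list of superset importances of order at most $k<d$, each with its own tolerance, we attach a combinatorial quantity, the splitting cost. If each index of order $j$ has tolerance below $2^{-j}$, the splitting cost is the number of evaluations needed, up to logarithmic factors and constants depending on $k$. The lower bound covers all sequential designs and all estimators. The upper bound comes from a two-sample design computed by linear programming. In particular, the full set of order $k$ costs $d^{\lceil k/2\rceil}\varepsilon^{-2}$ up to the same factors, so linear cost ends at pairs. For pairs and $\varepsilon\le1/15$, the exact order is $d\log d/\varepsilon^2$. At a coarser common tolerance, outside a finite set of values, we characterize the cost of non-sequential designs up to logarithmic factors. An example shows that sequential designs can then be cheaper by a power of $d$.

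*Keywords:* Sensitivity analysis, FANOVA decomposition, Superset importance, Total interaction index, Pick-and-freeze, Minimax design

## 1. Introduction

Variance-based sensitivity analysis attributes the variance of a model output to its inputs [1]. Total indices [2] tell which variables can be dropped. The superset importance of a group of variables [3, 4] tells whether they act together in some term of the model. Fruth, Roustant and Kuhnt [5] studied the case of pairs under the name of total interaction index (TII), and used it to recover block-additive structures.

Screening calls for many indices at once. The asymptotic efficiency theorems of [5, 6] compare estimators on a prescribed sample and do not say where the function should be evaluated. Yet the largest savings come from the design. Saltelli [7] showed that one evaluation can serve many indices, and Owen [8] developed this idea into a theory of bilinear estimators. In this way all TIIs are obtained from $d+1$ evaluations per replicate [5, Proposition 8]. Competing designs have been compared numerically [9], and lower bounds exist for neighbouring tasks, such as testing additive partitions [10] or computing exact Shapley values [11]. To our knowledge, it has remained open whether another design, possibly sequential, could estimate a list of interaction indices much more cheaply.

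A short example shows what has to be explained. Take $d=99$, and suppose that we want to know which triangles of an interaction graph are true third-order interactions. The 4753 triples containing the first variable can all be estimated from 198 evaluations per replicate. Now take the 1617 triples of a Steiner system, in which no two triples share a pair. This list is shorter, but the same strategy needs more than 1617 evaluations per replicate. The reason is that it cuts each group into two parts and pays once for each distinct part.

Our main result is that this way of counting is intrinsic to the problem. Consider $J$ groups of size at most $k<d$, the group $I$ having tolerance $\varepsilon_I<2^{-|I|}$. Let $\Lambda$ be the least total number of replicates to be assigned to subsets so that each $I$ splits into two parts with at least $\varepsilon_I^{-2}$ replicates each. Under the moment conditions of Section 2, the smallest worst-case budget $N$ of any procedure satisfies
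$$
c_k\,\frac{\Lambda}{\log^k(2J)}\ \le\ N\ \le\ C_k\,\Lambda\log(2J).
$$
The proof converts an arbitrary sequential procedure into a design of Saltelli's type with nearly the same size.

Section 2 defines the costs, and Section 3 presents the estimation methods. Their optimality is proved in Section 4. Section 5 treats the full set of indices of a given order and the role of sequential designs. Throughout, $c$ and $C$ are positive constants depending only on $k$, unless stated otherwise. Bold letters denote input vectors.

## 2. Theoretical aspects

### 2.1. FANOVA decomposition and superset importance

Let $\boldsymbol X=(X_1,\dots,X_d)$ have independent uniform coordinates on $[0,1]$. A change of variables covers all continuous marginals. Write the FANOVA decomposition as $f=\sum_u f_u$, with $D_u=\operatorname{var}f_u$ and $D=\sum_uD_u$. Let $E_i$ denote integration over $x_i$. Then $Q_I=\prod_{i\in I}(1-E_i)$ maps $f$ to $\sum_{u\supseteq I}f_u$, and the superset importance of $I\ne\emptyset$ is
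$$
\Upsilon_I=\sum_{u\supseteq I}D_u=\langle f,Q_If\rangle. \tag{1}
$$
The TII is the case $|I|=2$.

Let $\boldsymbol Z$ be an independent copy of $\boldsymbol X$. Denote by $\boldsymbol X^S$ the point whose coordinates come from $\boldsymbol Z$ on $S$ and from $\boldsymbol X$ elsewhere, and put
$$
\Delta_S=\sum_{T\subseteq S}(-1)^{|T|}f(\boldsymbol X^T).
$$
For every $S\subseteq I$,
$$
\Upsilon_I=2^{-|I|}\,\mathrm E[\Delta_I^2]=\mathrm E[\Delta_S\,\Delta_{I\setminus S}]. \tag{2}
$$
The first identity is due to Liu and Owen [4], and the second to Owen [8]. The second holds because, given $\boldsymbol X$, the two factors are independent with means $Q_Sf$ and $Q_{I\setminus S}f$.

### 2.2. Evaluation cost and splitting cost

Let $\mathcal F$ be the class of functions with $D\le1$ and $\mathrm E(f-\mathrm Ef)^4\le4$. It contains all functions bounded by 1. A *list* $\mathcal I$ is a family of $J\ge1$ nonempty subsets of $\{1,\dots,d\}$, each of size at most $k$, with tolerances $\varepsilon_I\in(0,1)$. We assume $d>k$ and write $L=\log(2J)$.

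**Definition 1.** A *procedure* with budget $N$ evaluates $f$ at no more than $N$ points and returns estimates $\widehat\Upsilon_I$. Each point may depend on a random seed and on the earlier answers. The procedure is *fixed* if the points depend on the seed only. It is *successful* if, for every $f\in\mathcal F$,
$$
\mathrm P\big(|\widehat\Upsilon_I-\Upsilon_I|\le\varepsilon_I\text{ for all }I\in\mathcal I\big)\ge 2/3 .
$$
The least budget of a successful procedure is $N_{\rm seq}$. The least budget of a successful fixed procedure is $N_{\rm fix}$.

**Definition 2.** An *allocation* gives a number $n_S\ge0$ to each subset $S$, including the empty set. It is *feasible* if every $I\in\mathcal I$ has a subset $S$ with
$$
\min(n_S,\,n_{I\setminus S})\ge\varepsilon_I^{-2}.
$$
The *splitting cost* $\Lambda$ is the minimum of $\sum_Sn_S$ over feasible allocations.

With a common tolerance $\varepsilon$ we have $\Lambda=\lambda\varepsilon^{-2}$, where $\lambda$ is the least size of a family such that each $I$ is a disjoint union of two of its members. Such families are studied in combinatorics as 2-generators [12].

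**Proposition 1.**

*(a) A linear program with $O(2^kJ)$ variables gives a feasible allocation of total at most $2^k\Lambda$.*

*(b) For the list of all sets of size $k$, $(d/k)^{\lceil k/2\rceil}\le\lambda\le2d^{\lceil k/2\rceil}$.*

*(c) For a list of triples involving $v$ variables, let $\tau$ be the least number of pairs such that each triple contains one of them. Then $\max(\tau,v/3)\le\lambda\le\tau+v$.*

*Proof.* (a) Minimize $\sum_S n_S$ subject to $\sum_{S\subseteq I}\min(n_S,n_{I\setminus S})\ge\varepsilon_I^{-2}$, with an auxiliary variable for each minimum. Every feasible allocation satisfies these constraints. Conversely, a solution becomes feasible after multiplication by $2^k$.

(b) The sets of sizes $\lfloor k/2\rfloor$ and $r=\lceil k/2\rceil$ give the upper bound. Each $k$-set must contain a member of size at least $r$, and such a member lies in at most a fraction $(k/d)^r$ of the $k$-sets.

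(c) The $\tau$ pairs and the $v$ singletons give the upper bound. In a smallest family the members have size at most 3 and cover the $v$ variables. Each triple contains a member of size at least 2, and we may pick a pair from each such member. □

## 3. Estimation methods

We use the median of means in the following form. Take independent copies of a variable with variance at most $V$, and form $R=\lceil8\log(3J)\rceil$ averages of $\lceil4V\varepsilon^{-2}\rceil$ copies each. By the inequalities of Chebyshev and Hoeffding, their median is within $\varepsilon$ of the mean with probability at least $1-1/(3J)$.

### 3.1. The recycling design

**Proposition 2.** $N_{\rm fix}\le CL\Lambda$.

*Proof.* Take an optimal allocation. Each positive $n_S$ equals some $\varepsilon_I^{-2}\ge1$ and has $|S|\le k$. In each of $R$ batches, draw independent pairs $(\boldsymbol X,\boldsymbol Z)$. For each $S$, compute $\Delta_S$ on the first $\lceil4^{k+2}n_S\rceil$ pairs. This takes at most $CL\Lambda$ evaluations.

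Given $I$, take a split as in Definition 2. Use $\Delta_S\Delta_{I\setminus S}$ if both parts are nonempty, and $2^{-|I|}\Delta_I^2$ otherwise. Both are unbiased by (2). For $S\ne\emptyset$ the coefficients of $\Delta_S$ sum to zero, so $\|\Delta_S\|_4\le2^{|S|}\sqrt2$. Hence both variances are at most $4^{k+1}$. The median of means and a union bound complete the proof. □

### 3.2. Smaller designs for coarse tolerances

When some bias is acceptable, one can use approximate inclusion–exclusion, in the spirit of Linial and Nisan [13]. For a family $\mathcal T$ of subsets of $I$, let
$$
e(I,\mathcal T)=\min_{a}\ \max_{v\subseteq I}\Big|\mathbf 1\{v=I\}-a_0-\sum_{T\in\mathcal T}a_T\,\mathbf 1\{v\cap T\ne\emptyset\}\Big|. \tag{3}
$$
This is $1/2$ if $\mathcal T$ is empty, and $0$ if $\mathcal T$ contains all subsets of $I$.

**Definition 3.** For $0<\varepsilon<1/2$, let $\lambda_\varepsilon$ be the least size of a family $\mathcal G$ with the following property. For each $I\in\mathcal I$, the subsets of $I$ that are disjoint unions of two members of $\mathcal G$ form a family $\mathcal T$ with $e(I,\mathcal T)<\varepsilon$.

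Note that $1\le\lambda_\varepsilon\le2^kJ$.

**Proposition 3.** *With a common tolerance $\varepsilon<1/2$, we have $N_{\rm fix}\le CL\lambda_\varepsilon$, where $C$ depends on $k$ and $\varepsilon$.*

*Proof.* In one replicate, evaluate $f$ at $\boldsymbol X$, at $\boldsymbol Z$ and at $\boldsymbol X^S$ for $S\in\mathcal G$. If $T$ is the disjoint union of $S$ and $S'$, then $\boldsymbol X^S$ and $\boldsymbol X^{S'}$ agree outside $T$ and are independent on $T$. Therefore
$$
\tfrac12\mathrm E\big(f(\boldsymbol X^S)-f(\boldsymbol X^{S'})\big)^2=\sum_{u\cap T\ne\emptyset}D_u,
\qquad
\tfrac12\mathrm E\big(f(\boldsymbol X)-f(\boldsymbol Z)\big)^2=D.
$$
Combine these half squared differences with the coefficients of (3). Taking $v=u\cap I$ shows that the bias is at most $e(I,\mathcal T)D<\varepsilon$. Up to relabelling there are finitely many pairs $(I,\mathcal T)$. So the variance is bounded above, and the margin $\varepsilon-e(I,\mathcal T)$ is bounded below, in terms of $k$ and $\varepsilon$. The median of means applies. □

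### 3.3. Positivity and bias

The estimator of Liu and Owen is unbiased and nonnegative. Remark 2 of [5] suggests that it cannot be recycled to linear cost. This obstruction applies to every method with these two properties.

**Proposition 4.** *Suppose that a procedure with budget $N$ gives nonnegative unbiased estimates of $\Upsilon_I$, $I\in\mathcal I$, for every bounded $f$. Then, for some $f$ with values $\pm1$, one of the estimates has variance at least $J/N-1$.*

*Proof.* Let $b_i=\mathbf 1\{x_i>1/2\}$. There are countably many integer-valued functions $g$ of $b\in\{0,1\}^d$. So, for almost every seed, the estimate of $\Upsilon_I$ is zero for all such $g$ with $\Upsilon_I(g)=0$.

Fix such a seed and run the procedure on $f=\prod_i(-1)^{b_i}$, for which every $\Upsilon_I$ equals 1. Let $A$ be the set of patterns $b$ visited. Suppose that $A$ contains no complete subcube with free directions $I$. In each such subcube, change $f$ at an unvisited vertex so that the alternating sum vanishes. The new function gives the same answers and has $\Upsilon_I=0$. Hence $\widehat\Upsilon_I=0$.

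At most $|A|$ sets $I$ have a complete subcube in $A$ [14]. Indeed, the corresponding alternating sums are linearly independent functionals on $\mathbb R^A$: the one for $I$ vanishes on $\prod_{i\in I'}b_i$ unless $I\subseteq I'$, and is nonzero when $I'=I$. Thus some $I$ has $\mathrm P(\widehat\Upsilon_I\ne0)\le N/J$. The Cauchy–Schwarz inequality gives $\mathrm E\widehat\Upsilon_I^2\ge J/N$. □

## 4. Optimality of the recycling design

**Theorem 1.** *For every list with tolerances $\varepsilon_I<2^{-|I|}$,*
$$
c\,\Lambda/L^k\ \le\ N_{\rm seq}\ \le\ N_{\rm fix}\ \le\ CL\Lambda .
$$
*The lower bound already holds for functions with values $\pm1$.*

The upper bound is Proposition 2. The lower bound has two parts. Roughly speaking, a successful procedure must visit about $\varepsilon_I^{-2}$ pairs of points that differ exactly on $I$. Any design containing these pairs can then be turned into a feasible allocation. We start with the second part.

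### 4.1. From an arbitrary design to an allocation

The *disagreement set* of two points is the set of coordinates on which they differ. Given a colouring of the coordinates, a set is *rainbow* if its elements have distinct colours. The next two lemmas combine colour coding [15] with the halving argument behind heavy-path decompositions [16].

**Lemma 1.** *Let $A$ be a finite nonempty subset of a product space whose coordinates are coloured with $k$ colours. One can attach to each $x\in A$ a family $\mathcal S(x)$ of at most $(1+\log_2|A|)^k$ sets with the following property. If the disagreement set of $x,y\in A$ is rainbow, it is the disjoint union of a member of $\mathcal S(x)$ and a member of $\mathcal S(y)$.*

*Proof.* Let $A_i(x)$ consist of the points of $A$ that agree with $x$ on all coordinates $j<i$ having the colour of $i$. Call $i$ *light for $x$* if at most half of the points of $A_i(x)$ agree with $x$ at $i$.

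Along one colour, the set of points still agreeing with $x$ shrinks, always contains $x$, and is at least halved at each light coordinate. So each colour has at most $\log_2|A|$ light coordinates. Let $\mathcal S(x)$ be the family of rainbow sets of coordinates light for $x$.

Suppose that the disagreement set of $x$ and $y$ is rainbow and contains $i$. The two points agree on all other coordinates of that colour, so $A_i(x)=A_i(y)$. Since $x_i\ne y_i$, the coordinate $i$ is light for at least one of them. Assign it to such a point. □

**Lemma 2.** *Let $A_1,\dots,A_q$ be random subsets of a binary cube, each of size at most $M$, with total size at most $N$. Let $p_I$ be the number of unordered pairs that lie in a common $A_s$ and have disagreement set $I$, summed over $s$. There is an allocation $(z_S)$ such that*
$$
\sum_Sz_S\le N(1+\log_2M)^k,
\qquad
\max_{S\subseteq I}\min(z_S,z_{I\setminus S})\ge(2\mathrm e)^{-k}\,\mathrm Ep_I
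$$
*for all $I$ with $1\le|I|\le k$.*

*Proof.* Colour the coordinates uniformly and independently, and apply Lemma 1 to each nonempty $A_s$. Let $z_S$ be the expected number of couples $(s,x)$ with $x\in A_s$ and $S\in\mathcal S(x)$. This gives the first bound.

The set $I$ is rainbow with probability at least $k!/k^k\ge\mathrm e^{-k}$. In that case each pair counted by $p_I$, ordered arbitrarily as $(x,y)$, has a split with $S\in\mathcal S(x)$ and $I\setminus S\in\mathcal S(y)$. One of the at most $2^k$ subsets $S$ is thus used by at least $(2\mathrm e)^{-k}\mathrm Ep_I$ pairs on average. In a binary cube $x$ and $I$ determine $y$, so these pairs are disjoint. Each contributes to both $z_S$ and $z_{I\setminus S}$. □

Rashtchian and Raynaud [17] bound the total number of pairs at distance at most $k$ in a subset of the cube. Lemma 2 keeps track of each disagreement set separately, which is what arbitrary lists require.

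### 4.2. Test functions

Suppose that no set of the list contains the variable $d$. Cut the range of $x_d$ into $q$ equal intervals, called *slices*, and let $b_i=\mathbf 1\{x_i>1/2\}$ for $i<d$. On slice $s$ put
$$
f(\boldsymbol x)=F_s(b),
$$
where $F_1,\dots,F_q$ are independent, identically distributed random functions from $\{0,1\}^{d-1}$ to $\{-1,1\}$. An evaluation reveals one value $F_s(b)$, and we may assume that none is requested twice. We identify sets with their indicator vectors and write $\oplus$ for addition modulo 2.

On these functions, $1-E_i$ is half the difference between the identity and the flip of $b_i$. By (1) and the law of large numbers, as $q\to\infty$,
$$
\Upsilon_I\to2^{-|I|}\sum_{T\subseteq I}(-1)^{|T|}r_T\quad\text{in probability},
\qquad r_T=\mathrm E[F_1(b)F_1(b\oplus T)], \tag{4}
$$
with $b$ uniform. Suppose that two laws for $F_1$ give limits more than $2\varepsilon_I$ apart. For large $q$, a successful procedure distinguishes them with both error probabilities at most $3/8$. The two laws of the seed and answers then satisfy
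$$
\mathrm{TV}\ge1/4,\qquad \mathrm{KL}\ge1/8. \tag{5}
$$
Here TV is total variation distance and KL is Kullback–Leibler divergence. The second bound follows from Pinsker's inequality.

**Lemma 3.** *Under $\mathrm P$, let $\xi_1,\dots,\xi_q$ be independent with finitely many values. Suppose that $\xi_s$ determines $F_s$, some side information $W_s$, and a number $h_s$ with $\mathrm Eh_s=0$ and $|h_s|\le1/2$. Let $\mathcal O$ consist of the seed, the answers of a procedure and all the $W_s$.*

*Given $\mathcal O$, the $\xi_s$ are independent, each being conditioned only on $W_s$ and the observed values of $F_s$. If $\mathrm P'$ has density $\prod_s(1+h_s)$ with respect to $\mathrm P$, the two laws of $\mathcal O$ satisfy*
$$
\mathrm{KL}(\mathrm P\,\|\,\mathrm P')\le\sum_s\mathrm E\big(\mathrm E[h_s\mid\mathcal O]\big)^2 .
$$

*Proof.* For a given seed, a sequence of answers determines the points requested. Observing that sequence is therefore an intersection of events, one for each slice. This proves the first claim. The likelihood ratio of $\mathcal O$ is then $\prod_s(1+\mathrm E[h_s\mid\mathcal O])$. Now use $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$. □

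For very small tolerances we need a random function with a weak correlation in every direction of the list at once. We build it from the matching recursion of Heilmann and Lieb [18]. Put $\delta=1/(8J^2)$.

**Lemma 4.** *Let $\theta_T\in\{-\delta,\delta\}$ for at most $J$ nonempty sets $T$, and let $\theta_T=0$ otherwise. There is a random function $F:\{0,1\}^{d-1}\to\{-1,1\}$ such that:*

*(a) $\mathrm E[F(a)F(b)]=\theta_{a\oplus b}$ for $a\ne b$;*

*(b) given any values of $F$ on a set $P$, the conditional mean $\mu(b,P)$ of $F(b)$, $b\notin P$, satisfies $|\mu(b,P)|\le1/4$;*

*(c) reversing the sign of $\theta_I$ changes $\mu(b,P)$ by at most $4\delta\,(\mathbf 1\{b\oplus I\in P\}+1/J)$.*

*Proof.* For signs $y=(y_a)$, define
$$
H(P)=\sum_{\mathcal M}\ \prod_{\{a,b\}\in\mathcal M}\theta_{a\oplus b}\,y_ay_b,
$$
where $\mathcal M$ runs over the matchings of $P$, including the empty one. Sorting matchings by the partner of a new point $b$ gives $H(P\cup\{b\})=H(P)(1+y_b\,\mu(b,P))$, with
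$$
\mu(b,P)=\sum_{a\in P}\theta_{a\oplus b}\,y_a\frac{H(P\setminus\{a\})}{H(P)}
=\sum_{a\in P}\frac{\theta_{a\oplus b}\,y_a}{1+y_a\,\mu(a,P\setminus\{a\})}. \tag{6}
$$
The sum has at most $J$ nonzero terms. Induction on $|P|$ shows that $H(P)>0$ and $|\mu|\le2\delta J\le1/4$. The numbers $2^{-|P|}H(P)$ therefore form consistent probability distributions, with conditional means $\mu$. This proves (b), and the case $|P|=2$ gives (a).

Let $\omega$ be the largest change in any $\mu$ when $\theta_I$ is reversed. On $[-1/2,1/2]$, the function $1/(1+z)$ is bounded by 2 and is 4-Lipschitz. By (6), the change in $\mu(b,P)$ is at most
$$
4\delta\,\mathbf 1\{b\oplus I\in P\}+4\delta J\omega .
$$
Since $4\delta J\le1/2$, we get $\omega\le8\delta$. Substituting this bound gives (c). □

### 4.3. Proof of Theorem 1

Let $\eta=2^{-k}\delta/6$. Every set of the list omits one of the first $k+1$ variables. Divide the list into at most $2(k+1)$ sublists, according to an omitted variable and to whether $\varepsilon_I\ge\eta$. The splitting cost is subadditive. It therefore suffices to show that a successful procedure with budget $N$ forces $\Lambda\le CNL^k$ for each sublist. We keep the original $J$ and $L$, and rename the omitted variable $d$.

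**Case 1: all $\varepsilon_I\ge\eta$.** We hide a shift in a random function, as in Simon's problem [19]. Under $\mathrm P_0$, all the values $F_s(b)$ are independent fair signs. Let $A_s$ be the set of points requested in slice $s$, and let $p_I$ be as in Lemma 2.

Fix $I$ and put $\rho=\min(1,2^{|I|+1}\varepsilon_I)$. Under $\mathrm P_\pm$, the values on each pair $\{b,b\oplus I\}$ are fair signs with correlation $\pm\rho$, and different pairs are independent. By (4), the two limits of $\Upsilon_I$ differ by $2^{1-|I|}\rho>2\varepsilon_I$. By (5), one of these two laws, say $\mathrm P'$, gives observations at distance at least $1/8$ from those under $\mathrm P_0$.

Stop the procedure just before $p_I$ would exceed $t=1/(128\rho^2)$. An answer is a fair sign under both laws unless it completes a pair counted by $p_I$. In that case it contributes at most $\rho^2$ to $\mathrm{KL}(\mathrm P'\|\mathrm P_0)$. The stopped observations thus have divergence at most $1/128$, and distance at most $1/16$. Removing the stopping rule adds at most $\mathrm P_0(p_I>t)$ to the distance. Hence $\mathrm P_0(p_I>t)\ge1/16$, and
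$$
\mathrm E_0\,p_I\ge t/16\ge c\,\varepsilon_I^{-2}.
$$

The law $\mathrm P_0$ is the same for all $I$, and one large $q$ serves them all. Lemma 2 gives $\Lambda\le CN(1+\log_2N)^k$. If $N>\Lambda$ there is nothing to prove. Otherwise $N\le\Lambda\le2J\eta^{-2}$, so $\log N\le CL$ and the claim follows.

**Case 2: all $\varepsilon_I<\eta$.** The previous argument would lose a power of $\log(1/\varepsilon_I)$. We avoid this by letting the correlations vary between slices, which limits what a single slice can reveal.

Under $\mathrm P_0$, draw independent fair signs $\sigma_{s,T}$ for all slices $s$ and all $T$ in the sublist. Then draw $F_s$ from Lemma 4 with $\theta_T=\delta\sigma_{s,T}$. Put $M=J/\delta^2=64J^5$. Let $A_s$ consist of the first $M$ points requested in slice $s$, or all of them if there are fewer. Define $p_I$ from these sets.

Fix $I$, and let $\mathrm P'$ have density $\prod_s(1+\gamma\sigma_{s,I})$, where $\gamma=3\cdot2^{|I|}\varepsilon_I/\delta\le1/2$. This changes $r_I$ from $0$ to $\gamma\delta$ and leaves the other $r_T$ unchanged. The limits in (4) differ by $3\varepsilon_I$. Apply Lemma 3 with $W_s=(\sigma_{s,T})_{T\ne I}$. Together with (5), it gives
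$$
\frac18\le\gamma^2\sum_s\mathrm E_0\,\bar\sigma_s^{\,2},
\qquad \bar\sigma_s=\mathrm E_0[\sigma_{s,I}\mid\mathcal O]. \tag{7}
$$

As the answers arrive, each conditional mean is a martingale starting at zero. By Lemma 3 it moves only when its own slice is evaluated. Consider a request at $b$, with answer $y$, when the set $P$ has already been requested in that slice. Since $y$ is a sign, the conditional second moment of the increment is $\operatorname{cov}(\sigma_{s,I},y)^2/\operatorname{var}y$, both moments being conditional on the past.

Let $\mu_+$ and $\mu_-$ be the means of $y$ for the two values of $\sigma_{s,I}$. The covariance is at most $|\mu_+-\mu_-|/2$ in absolute value, and $\operatorname{var}y\ge1/2$ by Lemma 4(b). By Lemma 4(c), the second moment is at most
$$
16\delta^2\big(\mathbf 1\{b\oplus I\in P\}+1/J\big).
$$
Sum this over the first $M$ requests in each slice. At most $N/M$ slices receive more requests, and for those we use $\bar\sigma_s^2\le1$. We obtain
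$$
\sum_s\mathrm E_0\,\bar\sigma_s^{\,2}\le16\delta^2\Big(\mathrm E_0\,p_I+\frac NJ\Big)+\frac NM\le17\delta^2\Big(\mathrm E_0\,p_I+\frac NJ\Big).
$$
With (7), this gives $\mathrm E_0\,p_I+N/J\ge c\,\varepsilon_I^{-2}$ for every $I$.

Take the allocation of Lemma 2 and add $N/J$ to every set contained in a member of the sublist. A constant multiple of the result is feasible. Its total is at most $CN(1+\log_2M)^k\le CNL^k$. □

**Remark 1.** The lower bound uses the guarantee for one index at a time. By Chebyshev's inequality it also applies to procedures with mean squared errors at most $\varepsilon_I^2/3$. Plain averages in Proposition 2 reach these errors with $C\Lambda$ evaluations. The gap $CL^k$ does not depend on the tolerances, so it stays bounded as the budget tends to infinity.

**Remark 2.** Theorem 1 also holds for the total indices $\sum_{u\cap I\ne\emptyset}D_u$ of the groups in the list. For the upper bound, use the squared differences in the proof of Proposition 3. For the lower bound, the limit (4) becomes $1-2^{-|I|}\sum_{T\subseteq I}r_T$, in which $r_I$ has a coefficient of the same size.

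### 4.4. Fixed designs at coarse tolerances

Call $\varepsilon\in(0,1/2)$ *regular* if it is none of the finitely many values $e(I,\mathcal T)$ with $|I|\le k$.

**Theorem 2.** *For every list with a common regular tolerance $\varepsilon$,*
$$
c\,\lambda_\varepsilon/L^{k+2}\ \le\ N_{\rm fix}\ \le\ CL\lambda_\varepsilon,
$$
*where the constants depend on $k$ and $\varepsilon$.*

*Proof.* The upper bound is Proposition 3. Take a successful fixed procedure with budget $N$. We may assume $N\le\lambda_\varepsilon\le2^kJ$. Repeat it $CL$ times and take medians, so that the failure probability is at most $\zeta=2^{-2^k}/(4J)$. Cut every axis into $q$ equal intervals. Let $A\subseteq\{1,\dots,q\}^d$ be the set of cells visited, which depends only on the seed.

Consider $I\in\mathcal I$ and $\mathcal T$ with $e=e(I,\mathcal T)>\varepsilon$. Linear programming duality in (3) gives a signed measure of norm 1 on the subsets of $I$, with mass $e$ at $I$. It annihilates the constants and the functions $\mathbf 1\{v\cap T\ne\emptyset\}$, $T\in\mathcal T$. Twice its negative and positive parts are probability vectors $\pi_0$ and $\pi_1$ such that
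$$
\pi_1(I)-\pi_0(I)=2e,\qquad \pi_0\{v:v\cap T=\emptyset\}=\pi_1\{v:v\cap T=\emptyset\}\quad(T\in\mathcal T).
$$
Choose $\beta<1$ with $\beta e>\varepsilon$. For $j=0,1$, let
$$
f(\boldsymbol x)=\sum_{v\subseteq I}\sqrt{\beta\pi_j(v)}\;G_v(\boldsymbol x).
$$
The $G_v$ are independent. Each depends only on the intervals containing the coordinates in $v\cup I^c$, and takes independent standard normal values on the different combinations of these intervals. Two cells with disagreement set $T$ have covariance $\beta\pi_j\{v:v\cap T=\emptyset\}$ if $T\subseteq I$, and covariance zero otherwise.

The quantities $\int f$, $\int f^2$, $\int f^4$ and $\Upsilon_I$ are averages of at least $q$ independent terms, indexed by the cells of the coordinates outside $I$. These terms have second moments bounded uniformly in $q$. Their means are respectively $0$, $\beta$, $3\beta^2$ and $\beta\pi_j(I)(1-1/q)^{|I|}$. Hence $f\in\mathcal F$ with probability tending to one, and $\Upsilon_I\to\beta\pi_j(I)$ in probability. The procedure therefore identifies $j$ with error probabilities at most $\zeta+o(1)$.

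If all nonempty disagreement sets of $A$ contained in $I$ belong to $\mathcal T$, the answers have the same Gaussian law for $j=0$ and $j=1$. This event thus has probability at most $2\zeta+o(1)$. There are at most $2^{2^k}J$ pairs $(I,\mathcal T)$, so for large $q$ some seed avoids all these events. For that seed and each $I$, the disagreement sets of $A$ inside $I$ form a family with error (3) at most $\varepsilon$. By regularity the error is below $\varepsilon$.

Finally, a union bound over random colourings gives $CL$ colourings such that each subset of each $I$ is rainbow in one of them. Let $\mathcal G$ be the union of the families $\mathcal S(x)$ of Lemma 1, over $x\in A$ and over these colourings. It satisfies Definition 3. Since $|A|\le CNL$, we get
$$
\lambda_\varepsilon\le CL\,|A|\,(1+\log_2|A|)^k\le CNL^{k+2}.\qquad\square
$$

## 5. Estimating the full set of indices

### 5.1. The exponent of the dimension

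Let $e_m$ be the error of best uniform approximation of $y_1\cdots y_k$ on $\{0,1\}^k$ by polynomials of degree at most $m$. Then $e_0=1/2$ and $e_k=0$. Also $e_{k-1}=2^{-k}$, since only multiples of the alternating sum annihilate all polynomials of degree below $k$.

**Corollary 1.** *Consider the list of all sets of size $k$, with common tolerance $\varepsilon$.*

*(a) If $\varepsilon<2^{-k}$, then*
$$
c\,\frac{d^{\lceil k/2\rceil}}{\varepsilon^2\log^kd}\le N_{\rm seq}\le N_{\rm fix}\le C\,\frac{d^{\lceil k/2\rceil}\log d}{\varepsilon^2}.
$$

*(b) If $k$ and $\varepsilon$ are fixed and $e_m<\varepsilon<e_{m-1}$, then $N_{\rm fix}$ is of order $d^{\lceil m/2\rceil}$, up to powers of $\log d$.*

*Proof.* Part (a) follows from Theorem 1 and Proposition 1(b).

For (b), the constants and the functions $\mathbf 1\{v\cap T\ne\emptyset\}$ with $|T|\le m$ span the polynomials of degree at most $m$. So the sets of size at most $r=\lceil m/2\rceil$ satisfy Definition 3. Conversely, $e(I,\mathcal T)<e_{m-1}$ forces $\mathcal T$ to contain a set of size at least $m$. Each $I$ then contains a member of $\mathcal G$ of size at least $r$, and $\lambda_\varepsilon\ge(d/k)^r$ as in Proposition 1. Theorem 2 gives the result for regular $\varepsilon$. The other values follow because $N_{\rm fix}$ is monotone in $\varepsilon$. □

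For $2^{-k}\le\varepsilon\le1/3$, the least $m$ with $e_m\le\varepsilon$ is of order $\sqrt{k\log(1/\varepsilon)}$, with absolute constants [20, 21]. For odd $k\ge3$, the exponent of $d$ drops as soon as $\varepsilon>2^{-k}$, so the threshold in Theorem 1 cannot be raised. For example, the full set of triples has nearly linear cost when $1/8<\varepsilon<1/2$. When $\varepsilon<1/8$, every procedure has at least nearly quadratic cost.

### 5.2. The full set of TIIs

For pairs, the logarithmic gap can be closed.

**Theorem 3.** *For the list of all pairs, with $d\ge3$ and common tolerance $\varepsilon\le1/15$, both $N_{\rm seq}$ and $N_{\rm fix}$ are within absolute constant factors of $d\log d/\varepsilon^2$.*

*Proof.* The upper bound is Proposition 2 with all parts being singletons. This is the design of [5, Proposition 8].

For the lower bound, put $\gamma=3\varepsilon\le1/5$ and take $a\in\{-\gamma,\gamma\}^{d-1}$. Under $\mathrm P_a$, draw independent signs $\sigma_{s,i}$ with means $a_i$, and let
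$$
F_s(b)=\prod_{i:\,\sigma_{s,i}=1}(-1)^{b_i}.
$$
Set $f=F_s$ on the left half of slice $s$ and $f=-F_s$ on its right half. Then $E_df=0$, and by (1) the TII of $\{i,d\}$ is the proportion of slices with $\sigma_{s,i}=1$. It tends to $(1+a_i)/2$. For large $q$, a successful procedure therefore yields an estimate $\hat a$ with $\mathrm P_a(\hat a=a)\ge3/5$ for all $a$.

Let $a^i$ be $a$ with its $i$th sign reversed. The average of $\mathrm P_{a^i}(\hat a=a)$ over $a$ and $i$ equals that of $\mathrm P_a(\hat a=a^i)$, which is at most $2/(5(d-1))$. For any event $B$, we have $\mathrm{KL}(\mathrm P\|\mathrm P')\ge\mathrm P(B)\log(1/\mathrm P'(B))-\log2$. By Jensen's inequality, the divergences between the laws of the observations satisfy
$$
\operatorname*{average}_{a,\,i}\ \mathrm{KL}(\mathrm P_a\|\mathrm P_{a^i})\ge\tfrac35\log\tfrac{5(d-1)}2-\log2\ge c\log d. \tag{8}
$$

Now apply Lemma 3 without side information, with $h_s=-2a_i(\sigma_{s,i}-a_i)/(1-\gamma^2)$. Then use Pinsker's inequality, as in the entropic proof of Chang's inequality [22]. Writing $\mathrm{MI}$ for mutual information under $\mathrm P_a$, we get
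$$
\sum_i\mathrm{KL}(\mathrm P_a\|\mathrm P_{a^i})
\le5\gamma^2\sum_{s,i}\mathrm E\big(\mathrm E[\sigma_{s,i}\mid\mathcal O]-a_i\big)^2
\le10\gamma^2\sum_{s,i}\mathrm{MI}(\sigma_{s,i};\mathcal O).
$$
The signs are independent and there are at most $N$ binary answers, so the last sum is at most $N\log2$. Comparison with (8) gives $N\ge c\,d\log d/\varepsilon^2$. □

### 5.3. Sequential designs at coarse tolerances

In the range of Theorem 1, sequential designs gain at most a power of a logarithm. The following example shows that they can gain more outside that range. The restriction of Theorem 2 to fixed designs is therefore necessary.

**Proposition 5.** *Fix $1/4<\varepsilon<9/32$. Let the list consist of sets of size 7, any two of which share at most one variable. Then $N_{\rm fix}\ge cJ/L^9$ and $N_{\rm seq}\le Cd^{2-c}$, with positive constants depending on $\varepsilon$. Such lists exist with $J$ of order $d^2$.*

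*Proof.* A greedy packing gives $J\ge cd^2$. The weights $9,-14,7,-2$ at the points $0,1,4,7$ annihilate quadratic polynomials. Spreading them uniformly over the vertices of $\{0,1\}^7$ with these numbers of zeros shows that $e_2\ge9/32$. At any tolerance below $9/32$, each $I$ thus needs its own member of $\mathcal G$ of size at least 2. Theorem 2, at a regular tolerance in $(\varepsilon,9/32)$, gives the first bound.

For the second bound we remove correlations by conditioning, an idea used in [23]. Let $U$ be a random set with $\mathrm P(U=u)=D_u$ for $u\ne\emptyset$, the remaining mass being on $\emptyset$. Put $y_i=\mathbf 1\{i\in U\}$, and let $Y$ count the zeros among $(y_i)_{i\in I}$. Then $\Upsilon_I=\mathrm P(Y=0)$.

Given a set $W$ of variables, let $\mu=\mathrm E[Y\mid y_W]$ and $K=\sum_{i\ne j\in I}|\operatorname{cov}(y_i,y_j\mid y_W)|$. The inequalities $1-Y\le\mathbf 1\{Y=0\}\le(1-Y/(1+\mu))^2$ give
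$$
\max(0,1-\mu)\le\mathrm P(Y=0\mid y_W)\le\frac1{1+\mu}+K .
$$
Without the term $K$, this interval has length at most $1/2$. Let $g_W(I)$ be the expectation of the midpoint of that shorter interval. Put $\kappa_W(i,j)=\mathrm E|\operatorname{cov}(y_i,y_j\mid y_W)|$ and $\tau=(\varepsilon-1/4)/127$. If $\kappa_W\le3\tau$ on all pairs in $I$, then
$$
|\Upsilon_I-g_W(I)|\le1/4+126\tau. \tag{9}
$$

For bounded $|W|$, the quantities $\kappa_W$ and $g_W$ are uniformly continuous functions of boundedly many indices $\Upsilon_T$ with $|T\setminus W|\le2$. Each such $T$ splits into two of the $O(d)$ sets $S$ with $|S\setminus W|\le1$. Apply Proposition 2 with a small constant tolerance, and plug in any law of $y$ compatible with the estimates. With $O(d\log d)$ evaluations, this gives all $\kappa_W$ and $g_W$ to within $\tau$, with failure probability at most $d^{-2}$.

Let $h=\lceil\tau^{-2}\rceil$ and $\alpha=2^{-h-1}$. Build a tree of sets $W$ with root $\emptyset$ and depth $h$, using fresh evaluations at each node. At a node of depth $t$, join distinct variables $i$ and $j$ when the estimate of $\kappa_W(i,j)$ is at least $2\tau$. Call $i$ *crowded* if it has at least $d^{1-2^t\alpha}$ neighbours. Greedily choose $O(d^{2^t\alpha}\log d)$ variables that include a neighbour of every crowded variable. The children of $W$ are the sets $W\cup\{j\}$ for the chosen $j$. Up to logarithmic factors, there are at most $d^{(2^t-1)\alpha}$ nodes at depth $t$, and the tree costs at most $d^{3/2}$ evaluations.

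For each $I$, start at the root. While $I$ contains a crowded variable $i$, move to a child that adds a neighbour $j$ of $i$. If the estimates are correct, each move lowers $\sum_{l\in I}\mathrm E\operatorname{var}(y_l\mid y_W)$ by at least $4\kappa_W(i,j)^2\ge4\tau^2$. This sum is initially at most $7/4$, so the walk stops before depth $h$.

If $I$ contains no edge at its final node, return the estimate of $g_W(I)$, which is within $\varepsilon$ by (9). Otherwise $I$ contains an edge between two variables that are not crowded. Up to logarithmic factors, the nodes at depth $t$ have at most
$$
d^{(2^t-1)\alpha}\,d^{2-2^t\alpha}=d^{2-\alpha}
$$
such edges. Each lies in at most one set of the list. Estimate these remaining indices directly, with $O(\log d)$ evaluations each. For large $d$ the procedure is successful and uses $O(d^{2-\alpha/2})$ evaluations. Proposition 2 covers bounded $d$. □

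## 6. Conclusion

We considered the choice of evaluation points for a list of interaction indices of bounded order. For tolerances $\varepsilon_I<2^{-|I|}$, the worst-case cost over $\mathcal F$ is the splitting cost, up to logarithmic factors. Neither additional samples, nor sequential sampling, nor other estimators improve on the best two-sample recycling design by more than these factors. A nearly best design is found by linear programming.

The linear-cost design for the TIIs has the optimal order for $\varepsilon\le1/15$. For the full set of order $k$ and $\varepsilon<2^{-k}$, the exponent of the dimension is $\lceil k/2\rceil$. At coarser tolerances, polynomial approximation determines the exponent for fixed designs.

These are worst-case results, and smoothness or a low effective dimension may allow smaller budgets. We have not determined the exact logarithmic factors for general lists. The exponent of sequential designs for the full set at coarse tolerances also remains open in general.

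## References

[1] I. M. Sobol, Sensitivity estimates for nonlinear mathematical models, Mathematical Modelling and Computational Experiments 1 (1993) 407–414.

[2] T. Homma, A. Saltelli, Importance measures in global sensitivity analysis of nonlinear models, Reliability Engineering & System Safety 52 (1996) 1–17.

[3] G. Hooker, Discovering additive structure in black box functions, in: Proceedings of KDD 2004, pp. 575–580.

[4] R. Liu, A. B. Owen, Estimating mean dimensionality of analysis of variance decompositions, Journal of the American Statistical Association 101 (2006) 712–721.

[5] J. Fruth, O. Roustant, S. Kuhnt, Total interaction index: A variance-based sensitivity index for second-order interaction screening, Journal of Statistical Planning and Inference 147 (2014) 212–223.

[6] A. Janon, T. Klein, A. Lagnoux, M. Nodet, C. Prieur, Asymptotic normality and efficiency of two Sobol index estimators, ESAIM: Probability and Statistics 18 (2014) 342–364.

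[7] A. Saltelli, Making best use of model evaluations to compute sensitivity indices, Computer Physics Communications 145 (2002) 280–297.

[8] A. B. Owen, Variance components and generalized Sobol' indices, SIAM/ASA Journal on Uncertainty Quantification 1 (2013) 19–41.

[9] S. Lo Piano, F. Ferretti, A. Puy, D. Albrecht, A. Saltelli, Variance-based sensitivity analysis: The quest for better estimators and designs between explorativity and economy, Reliability Engineering & System Safety 206 (2021) 107300.

[10] A. Bogdanov, B. Wang, Learning and testing variable partitions, in: Proceedings of ITCS 2020.

[11] G. Uribarri, A. Matakos, The price of exact Shapley values: Lower bounds by interaction order, deterministic rules, and ArraySHAP, arXiv:2612.00325 (2026).

[12] Y. Frein, B. Lévêque, A. Sebő, Generating all sets with bounded unions, Combinatorics, Probability and Computing 17 (2008) 641–660.

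[13] N. Linial, N. Nisan, Approximate inclusion-exclusion, Combinatorica 10 (1990) 349–365.

[14] B. Bollobás, A. J. Radcliffe, Defect Sauer results, Journal of Combinatorial Theory, Series A 72 (1995) 189–208.

[15] N. Alon, R. Yuster, U. Zwick, Color-coding, Journal of the ACM 42 (1995) 844–856.

[16] D. D. Sleator, R. E. Tarjan, A data structure for dynamic trees, Journal of Computer and System Sciences 26 (1983) 362–391.

[17] C. Rashtchian, W. Raynaud, Edge isoperimetric inequalities for powers of the hypercube, arXiv:1909.10435 (2019).

[18] O. J. Heilmann, E. H. Lieb, Theory of monomer-dimer systems, Communications in Mathematical Physics 25 (1972) 190–232.

[19] D. R. Simon, On the power of quantum computation, SIAM Journal on Computing 26 (1997) 1474–1483.

[20] H. Buhrman, R. Cleve, R. de Wolf, C. Zalka, Bounds for small-error and zero-error quantum algorithms, in: Proceedings of FOCS 1999, pp. 358–368.

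[21] R. de Wolf, A note on quantum algorithms and the minimal degree of ε-error polynomials for symmetric functions, arXiv:0802.1816 (2008).

[22] R. Impagliazzo, C. Moore, A. Russell, An entropic proof of Chang's inequality, SIAM Journal on Discrete Mathematics 28 (2014) 173–176.

[23] P. Raghavendra, N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, in: Proceedings of SODA 2012, pp. 373–387.
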